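\documentclass[aps,pre,10pt,notitlepage,amsmath,amssymb]{revtex4-1}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\sm}{\sigma_{\rm m}}
\newcommand{\ly}{l_{\rm y}}

\begin{document}

\title{Sensory capacity beyond the Gaussian model:\\ exponential cost of linear memories with bounded driving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sensory capacity $C\le1$ compares the information in the present state of a sensor with the information in its time series. For a Gaussian signal and a linear receptor, one memory variable achieves $C\ge1-\epsilon$ at an entropy production of order $1/\epsilon$. We determine this cost beyond the Gaussian model. The signal diffuses in a one-dimensional confining potential, the receptor has additive noise, and the potential and the response curve obey smoothness and growth conditions. The memory is a linear Langevin network of any size that does not act back on the receptor. Among memories that obey detailed balance at fixed receptor state, the least entropy production is $\exp[(\pi+o(1))(K/\epsilon)^{1/p}]$ as $\epsilon\to0$, and we give a formula for the constant $K>0$. The exponent is $p=3$ for a nonlinear response, and $p=7$ for a linear response to a non-Gaussian signal. Within this class, the Gaussian model is thus the only one with a polynomial cost. For proteins driven with cycle affinities up to $\mathcal F$ and treated in the linear noise approximation, $\pi$ is replaced by $2\arctan(2\pi/\mathcal F)$. If the driving is unrestricted, the cost is polynomial in $1/\epsilon$. Breaking detailed balance inside a linear memory can therefore save an exponentially large amount of dissipation.
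\end{abstract}

\maketitle

\section{Introduction}

Stochastic thermodynamics assigns a price to the processing of information \cite{seif12,parr15}. Cellular sensing is one of its main applications, with results on the cost of adaptation, of time integration and of prediction \cite{lan12,meht12,stil12,lang14,gove14,tjal23}. For an autonomous sensor, the theory of bipartite systems provides both an entropy production and rates of information that can be compared with it \cite{hart14,horo14,bara14,horo14a}.

The time series of a receptor says more about a signal than its present state does. This surplus is useful only if it is stored in a memory. Hartich, Barato and Seifert \cite{hart16} measured the success of such storage by the sensory capacity $C$, the ratio of the learning rate to the transfer entropy rate. Assuming that a memory holding all relevant information exists, they showed that $C=1$ limits the thermodynamic efficiency to $1/2$. They also solved a model with a Gaussian signal and a linear receptor. There, one tuned memory variable approximates the Kalman-Bucy filter, at an entropy production of order $1/(1-C)$. For more complicated systems they suggested a memory made of many components with different time scales, and they left the role of nonlinearities open.

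To our knowledge, it has not been established whether such a memory can approach $C=1$, or at what price. Matsumoto and Sagawa \cite{mats18} related $C=1$ to sufficient statistics in general bipartite systems, and computed costs for linear ones. General bounds between accuracy and dissipation have been obtained for the estimation of a static concentration \cite{harv20} and for the lag of a prescribed output \cite{chen26}.

In this paper we answer both questions for a signal diffusing in one dimension, a receptor with additive noise, and an arbitrary linear memory without feedback. The regularity conditions are given in Eq.~\eqref{assume}. A multicomponent memory does approach $C=1$, and its time scales need no tuning. However, except in the Gaussian model, the least entropy production grows exponentially with $(1-C)^{-1/3}$ or with $(1-C)^{-1/7}$, as long as the violation of detailed balance inside the memory stays bounded. We obtain the exact constant in the exponent and its dependence on this violation. If the violation is unrestricted, the cost is polynomial.

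Several ingredients have a history. A bank of leaky integrators stores a Laplace transform of its input \cite{shan12}. Laplace inversion has a resolution that improves only logarithmically with the signal-to-noise ratio, as McWhirter and Pike showed with the Mellin transform \cite{mcwh78,epst08}. Advantages of non-normal or oscillatory networks are known for recall tasks \cite{gang08,qian26}, and real diagonal state space models need exponentially large parameters to express certain linear maps \cite{ranm24}. Nonlinear filters are rarely finite dimensional \cite{bene81,haze83}. Lower bounds through conditional variances go back to Clark and Cameron \cite{clar80}, and our exponent $3$ is a counterpart of the strong order $3/2$ of It\^o-Taylor schemes \cite{kloe92}. What is new here is that entropy production fixes the resolution of every linear memory, and that the information lost at a given resolution can be computed to leading order.

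Sec.~\ref{sec:model} introduces the model, and Sec.~\ref{sec:result} states the tradeoff. Sec.~\ref{sec:fine} quantifies the information in the fine structure of the time series. The tradeoff is proved in Sec.~\ref{sec:proof}, and Sec.~\ref{sec:conclusion} concludes. Appendices \ref{app:post} and \ref{app:resp} establish the required properties of the nonlinear filter.

\section{Sensor with a multicomponent memory}
\label{sec:model}

\subsection{Definition of the model}

The signal is $x$ and the sensor is $y=(r,\vv m)$. We consider the steady state of
\begin{equation}
\begin{aligned}
\dd x_t&=-U'(x_t)\,\dd t+\sqrt2\,\dd B^{\rm x}_t&&\text{(signal)},\\
\dd r_t&=[h(x_t)-\omega r_t]\,\dd t+\dd B^{\rm r}_t&&\text{(receptor)},\\
\dd\vv m_t&=[\vv a\,r_t-\mat A\vv m_t]\,\dd t+\sqrt{2\mat D}\,\dd\vv B^{\rm m}_t&&\text{(memory)},
\end{aligned}
\label{model}
\end{equation}
with independent standard Brownian motions and $\omega>0$. The first two noise amplitudes fix the units of $x$ and $r$. The memory has any finite dimension. The vector $\vv a$ is arbitrary, the eigenvalues of $\mat A$ have positive real parts, and $\mat D$ is positive definite.

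The potential $U$ and the response curve $h$ are smooth, and $h$ is not constant. We assume that
\begin{equation}
U^{(j+1)}\text{ and }h^{(j)}\text{ are bounded for each }j\ge1,\qquad xU'(x)\ge c_1x^2-c_2
\label{assume}
\end{equation}
for some $c_1,c_2>0$. We call $h$ linear if $h'$ is constant. The Gaussian model of \cite{hart16} has a quadratic $U$ and a linear $h$. Other examples are a saturating receptor, $h=\tanh x$, and a bistable signal, $U=x^2/2-\ln\cosh 2x$. A constant shift of $r$ and $\vv m$ allows us to set $\E h(x)=0$.

We observe the sensor at time $0$ and label the past by its age $s\ge0$. Since the signal is reversible, $X_s\equiv x_{-s}$ has the same law as $x_s$. The history $r_{\le0}$ of the receptor is equivalent to the record $Z_s\equiv r_0-r_{-s}+\omega\int_{-s}^0r_t\dd t$, which satisfies
\begin{equation}
\dd Z_s=H(s)\,\dd s+\dd W_s,\qquad H(s)\equiv h(X_s),\qquad r_0=\int_0^\infty e^{-\omega s}\dd Z_s .
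\label{record}
\end{equation}
Here $W$ is a Brownian motion independent of $X$. The signal has a spectral gap, so that
\begin{equation}
\E\Big|\int f\,\dd Z\Big|^2\lesssim\|f\|^2 .
\label{gap}
\end{equation}

Throughout, $\|f\|$ and $(f,g)$ refer to $L^2(0,\infty)$, and $\|F\|_q\equiv(\E|F|^q)^{1/q}$. The factor implied by $\lesssim$, and the rates $c>0$, depend only on $U$, $h$, $\omega$ and the order $q$ of a moment. In Appendix \ref{app:resp} they may also depend on a fixed observable. They never depend on the memory.

\subsection{Entropy production and asymmetry of the memory}

We write $\vv m=\vv\mu+\vv\zeta$, where $\dot{\vv\mu}=\vv ar-\mat A\vv\mu$ is the noiseless response. The remainder $\vv\zeta$ is Gaussian and independent of $(X,Z)$. A linear change of coordinates makes its covariance the identity, without affecting information or dissipation. The Lyapunov equation then gives $\mat A=\mat D+\vv\Omega$ with $\vv\Omega$ antisymmetric. With $k_{\rm B}T=1$, the entropy production of the memory \cite{seif12,hart16} is
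\begin{equation}
\sm=\E\big[(\vv ar-\mat A\vv m)^\top\mat D^{-1}(\vv ar-\mat A\vv m)\big]-{\rm tr}\,\mat A
=\E\big[\dot{\vv\mu}^\top\mat D^{-1}\dot{\vv\mu}\big]+{\rm tr}\big(\vv\Omega^\top\mat D^{-1}\vv\Omega\big).
\label{sigma}
\end{equation}
The receptor adds a finite contribution $\sigma_{\rm r}$ that is the same for all memories.

We say that the memory has asymmetry at most $\phi\in[0,\pi/2)$ if the operator norm satisfies
\begin{equation}
\big\|\mat D^{-1/2}\vv\Omega\,\mat D^{-1/2}\big\|\le\tan\phi .
\label{angle}
\end{equation}
The case $\phi=0$ means detailed balance at fixed $r$. It includes any number of parallel copies of the memory in \cite{hart16}, with arbitrary time scales and noise amplitudes, as well as any reciprocal couplings among them.

\subsection{Learning rate, transfer entropy rate and sensory capacity}

In the steady state, the learning rate, the transfer entropy rate and the sensory capacity can be written as \cite{hart16}
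\begin{equation}
\ly=\lim_{t\downarrow0}\frac{I[x_0{:}y_0]-I[x_t{:}y_0]}{t},\qquad
\TT=\lim_{t\downarrow0}\frac{I[x_0{:}r_{[0,t]}\,|\,r_{\le0}]}{t},\qquad C=\frac{\ly}{\TT},
\label{defs}
\end{equation}
where $I$ denotes mutual information. The rate $\TT$ does not depend on the memory.

Let $S\equiv\partial_x\ln P(Z|x)$, evaluated at $x=x_0$, be the score of the record. It is constructed in Appendix \ref{app:post}, where we also show that the score of $y\equiv y_0$ is $\E[S|x_0,y]$. By de Bruijn's identity \cite{bakr14}, the relative entropy of a density with respect to the steady state of the signal decreases at a rate equal to its relative Fisher information. Hence $\ly$ is the mean squared score of $y$.

Similarly $\TT=\E S^2$, a relation due to Mayer-Wolf and Zakai \cite{maye84}. We recall why it holds. Duncan's theorem \cite{dunc70} gives $I[x_{[0,t]}{:}r_{[0,t]}|r_{\le0}]=(t/2)\,\E\,{\rm Var}[h(x_0)|r_{\le0}]$. If we also condition on $x_b$, with $b=0$ or $b=t$, this information is at most $\frac12\int_0^t\E[h(x_s)-h(x_b)]^2\dd s=O(t^2)$. Thus $I[x_b{:}r_{[0,t]}|r_{\le0}]=t\TT+O(t^2)$ for both choices of $b$. For $b=t$, stationarity turns the left side into $I[x_0{:}r_{\le0}]-I[x_t{:}r_{\le0}]$, and de Bruijn's identity applies again.

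Subtracting the two rates, we obtain
\begin{equation}
\TT(1-C)=\E\,{\rm Var}[S|x_0,y]=\min_{\hat S}\E\big[S-\hat S(x_0,y)\big]^2 .
\label{deficit}
\end{equation}
The function $\hat S$ is unrestricted. Although the memory is linear, the sensory capacity thus allows for any nonlinear readout of it.

\section{Tradeoff between sensory capacity and dissipation}
\label{sec:result}

\subsection{Main result}

Outside the Gaussian model there are two cases, for which we define
\begin{equation}
\begin{aligned}
p&=3,&G&=h'^2&&\text{if $h$ is not linear},\\
p&=7,&G&=h'^2\,\big(\tfrac12U'^2-U''\big)''&&\text{if $h$ is linear and $U$ is not quadratic}.
\end{aligned}
\label{cases}
\end{equation}
Let $\avg{\cdot}$ denote the average over the signal path given $Z$ and $X_0=x$. We set
\begin{equation}
K\equiv\frac{2}{\pi p\,\TT}\int_0^\infty s^p\;\E\Big[\big(\partial_x\avg{G(X_s)}\big)^2\Big]\dd s ,
\label{K}
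\end{equation}
with the derivative evaluated at $x=x_0$. Let $\sigma^*(\epsilon,\phi)$ be the infimum of $\sm$ over all memories in \eqref{model}, of any dimension, with asymmetry at most $\phi$ and $C\ge1-\epsilon$.

\medskip
\noindent\textbf{Theorem.} \textit{Assume \eqref{assume}, and exclude the Gaussian model. Then $0<K<\infty$. There is a numerical constant $a_0$ such that, for every $\delta\in(0,1)$ and all sufficiently small $\epsilon$,}
\begin{equation}
\epsilon^{a_0}\exp\!\Big[(1-\delta)(\pi-2\phi)\Big(\frac K\epsilon\Big)^{1/p}\Big]
\le\sigma^*(\epsilon,\phi)\le
\epsilon^{-a_0}\exp\!\Big[(1+\delta)(\pi-2\phi)\Big(\frac K\epsilon\Big)^{1/p}\Big]
\label{main}
\end{equation}
\textit{holds simultaneously for all $\phi\in[0,\pi/2)$.}
\medskip

For fixed $\phi$, the best sensory capacity with a budget $\sm\to\infty$ is therefore given by
\begin{equation}
1-C=\big(K+o(1)\big)\Big(\frac{\pi-2\phi}{\ln\sm}\Big)^{p}.
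\label{loglaw}
\end{equation}
In the Gaussian model, one component gives $1-C=O(1/\sm)$ instead \cite{hart16}. The best efficiency $\eta=\ly/(\sigma_{\rm r}+\sm)$ compatible with $C\ge1-\epsilon$ is, again for fixed $\phi$,
\begin{equation}
\eta=\exp\big[-(1+o(1))(\pi-2\phi)(K/\epsilon)^{1/p}\big].
\end{equation}

Since \eqref{main} is uniform, $\phi$ may also depend on $\epsilon$. The cost is polynomial in $1/\epsilon$ if and only if $\tan\phi$ grows at least in proportion to $\epsilon^{-1/p}/\ln(1/\epsilon)$.

\subsection{Memory made of proteins}

Consider finitely many species of proteins, each present in many independent copies. A protein is a finite irreducible Markov network whose rates are weakly modulated by $r$. In the linear noise approximation the occupation numbers obey the last line of \eqref{model}. As in \cite{hart16}, we take the entropy production \eqref{sigma} of these Langevin equations as the cost.

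Suppose that every cycle through three or more distinct states has affinity at most $\mathcal F$. Ohga, Ito and Kolchinsky \cite{ohga23} proved that the stationary correlations $\mathcal C_{fg}(t)=\E[f(t)g(0)]$ of any two observables satisfy
\begin{equation}
\big|\dot{\mathcal C}_{fg}(0)-\dot{\mathcal C}_{gf}(0)\big|\le\frac{\mathcal F}{\pi}\sqrt{\dot{\mathcal C}_{ff}(0)\,\dot{\mathcal C}_{gg}(0)} .
\end{equation}
The linear noise approximation reproduces these correlations, so \eqref{angle} holds with $\tan\phi=\mathcal F/2\pi$.

Conversely, take a uniform ring with $n$ states and affinity $\mathcal F$. Its first Fourier mode is a damped rotation with $\tan\phi=\tanh(\mathcal F/2n)/\tan(\pi/n)$, which tends to $\mathcal F/2\pi$ for large $n$. A modulation of the rates that is sinusoidal along the ring couples $r$ to this mode alone, with any amplitude and phase. Such modes are the components used in Sec.~\ref{sec:random}. The other modes add a cost proportional to the overall rate of the ring, which changes the bound on $\sm$ only by a factor depending on $n$ and $\mathcal F$. Taking first $\epsilon\to0$ and then $n\to\infty$, we find that the least cost of a protein memory at fixed $\mathcal F$ obeys
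\begin{equation}
\ln\sm=\big(1+o(1)\big)\;2\arctan\!\Big(\frac{2\pi}{\mathcal F}\Big)\Big(\frac K\epsilon\Big)^{1/p}.
\label{affinity}
\end{equation}
The two-state proteins of \cite{hart16} have $\phi=0$, however strongly their phosphorylation is driven.

\section{Information in the fine structure of the time series}
\label{sec:fine}

The natural frequency variable for a linear memory is conjugate to the logarithm of the age. We use the unitary Mellin transform
\begin{equation}
\hat f(\xi)=\frac1{\sqrt{2\pi}}\int_0^\infty f(s)\,s^{-1/2-i\xi}\,\dd s ,
\end{equation}
and denote by $\Pi$ the orthogonal projection onto $|\xi|>\Lambda$. Keeping the frequencies $|\xi|\le\Lambda$ amounts to resolving events of age $s$ to within a time of order $s/\Lambda$.

For a fixed signal path $X$, the score is a functional of the noise $W$. We expand it in multiple Wiener integrals, $S=\sum_nI_n(f_n)$, with symmetric kernels that depend on $X$. Its functional (Malliavin) derivative with respect to $\dot W_s$ is denoted by $\DD_sS$, and $\E\|\DD S\|^2=\sum_nn\,n!\,\E\|f_n\|^2$ \cite{nual06}. The variance of $S$ that remains when $X$ and the low frequencies of $\dot W$ are known is
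\begin{equation}
\mathcal V(\Lambda)\equiv\sum_{n\ge1}n!\;\E\int_{\max_j|\xi_j|>\Lambda}|\hat f_n|^2\,\dd\xi_1\cdots\dd\xi_n .
\label{Vdef}
\end{equation}

\medskip
\noindent\textbf{Proposition.} \textit{Under the assumptions of the theorem, $S$ and $\|\DD S\|$ have finite moments of all orders, $0<K<\infty$, and as $\Lambda\to\infty$}
\begin{equation}
\mathcal V(\Lambda)=\big(\TT K+o(1)\big)\Lambda^{-p},\qquad \E\|\Pi\DD S\|^2\lesssim\Lambda^{-p}.
\label{Vasym}
\end{equation}
\textit{Moreover, let $J\equiv[\Lambda^{-48},\Lambda^{1/8}]$. There is a function $\bar S$ of $x_0$ and of the increments of $Z$ on $J$ such that}
\begin{equation}
|\bar S|\le\Lambda,\qquad\|S-\bar S\|_4\lesssim\Lambda^{-4}.
\label{trunc}
\end{equation}

The proposition is proved in the appendices. The exponents arise as follows. The second functional derivative $\DD_t\DD_sS$ is not smooth at $s=t$. For a nonlinear response it has a kink there, proportional to $\partial_x\avg{h'(X_s)^2}$. For a linear response the kink vanishes, and a jump in the third derivative takes its place. This jump vanishes only for a Gaussian signal.

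\section{General proof}
\label{sec:proof}

Let $\alpha\equiv\pi/2-\phi$. We prove two statements for $\Lambda\to\infty$, with error terms that are uniform in $\phi$ and in the memory.
\begin{itemize}
\item[(i)] Every memory with asymmetry at most $\phi$ and $\sm\le\Lambda^{-20}e^{2\alpha\Lambda}$ has $1-C\ge(K-o(1))\Lambda^{-p}$.
\item[(ii)] Some memory with asymmetry at most $\phi$ and $\sm\le\Lambda^{O(1)}e^{2\alpha\Lambda}$ has $1-C\le(K+o(1))\Lambda^{-p}$.
\end{itemize}
Exponents written as $O(1)$ are numerical constants. The theorem follows by taking $\Lambda=(1-\delta)(K/\epsilon)^{1/p}$ in (i) and $\Lambda=(1+\delta)(K/\epsilon)^{1/p}$ in (ii).

\subsection{Dissipation limits the resolution}

Let $\vv v\equiv(\mat A+\omega)^{-1}\vv a$. The vector $\vv\mu_0$ is a linear functional of $\dd Z$, whose kernel has the Laplace transform $(z+\omega)^{-1}(z+\mat A)^{-1}\vv a$. For $\dot{\vv\mu}_0$ there is an additional factor $z$. Setting $z=\omega$ gives $\E[\dot{\vv\mu}_0\int e^{-\omega s}\dd W_s]=\vv v/2$. The Cauchy-Schwarz inequality and \eqref{sigma} then yield
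\begin{equation}
\vv v^\top\mat D^{-1}\vv v\le2\sm/\omega .
\label{vbound}
\end{equation}

We subtract from the memory a part that is already known from the receptor. The same Laplace transform shows that
\begin{equation}
\vv m_0-\vv v\,r_0=\int\vv\kappa\,\dd Z+\vv\zeta_0,\qquad
\vv\kappa(s)=-e^{-\mat As}\vv v+2\omega\int_0^se^{-\omega(s-t)}e^{-\mat At}\vv v\,\dd t .
\label{kappa}
\end{equation}
Indeed, the transform of $\vv\kappa$ is $(\omega-z)(\omega+z)^{-1}(z+\mat A)^{-1}\vv v$. It vanishes at $z=\omega$, so $\vv\kappa$ is orthogonal to $k_0(s)\equiv\sqrt{2\omega}\,e^{-\omega s}$.

Next we continue $\vv\kappa$ to complex ages. Let $\vv e$ be a real unit vector, let $|\theta|=\max(0,\alpha-1/\Lambda)$, and put $\vv z(s)=\exp(-se^{i\theta}\mat A^\top)\vv e$. By \eqref{angle},
\begin{equation}
-\frac{\dd}{\dd s}|\vv z|^2\ge2\big(\cos\theta-\tan\phi\,|\sin\theta|\big)\,\vv z^\dagger\mat D\vv z\ge2\sin(1/\Lambda)\,\vv z^\dagger\mat D\vv z .
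\end{equation}
Hence $\int\vv z^\dagger\mat D\vv z\,\dd s\lesssim\Lambda$, and \eqref{vbound} gives $\int|\vv z^\top\vv v|^2\dd s\lesssim\Lambda\sm$. Along the ray $se^{i\theta}$, the convolution in \eqref{kappa} has operator norm at most $2/\cos\theta\lesssim\Lambda$. The function $\kappa\equiv\vv e^\top\vv\kappa$ therefore satisfies
\begin{equation}
\int_0^\infty|\kappa(se^{i\theta})|^2\dd s\lesssim\Lambda^3\sm .
\label{ray}
\end{equation}
The eigenvalues of $\mat A$ have arguments in $[-\phi,\phi]$, so the entire function $\kappa$ decays exponentially in the sector $|\arg s|\le|\theta|$. Rotating the contour in the Mellin transform shows that the left side of \eqref{ray} equals $\int e^{-2\theta\xi}|\hat\kappa(\xi)|^2\dd\xi$. Using both signs of $\theta$, we arrive at the resolution bound
\begin{equation}
\|\Pi\kappa\|^2\lesssim\Lambda^3\,\sm\,e^{-2\alpha\Lambda}.
\label{resolution}
\end{equation}
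It does not involve the dimension of the memory. A rotation by $\pi/4$ likewise gives $\|\Pi k_0\|^2\lesssim e^{-\pi\Lambda/2}$.

Revealing the whole signal path $X$ can only lower the variance in \eqref{deficit}. Given $X$, the pair $(W,y)$ is Gaussian. Define the operator $0\le P\le1$ by letting $(f,Pf)$ be the variance of $\E[\int f\dd W|X,y]$. Conditional expectation in a Gaussian space acts on each argument of a Wiener kernel separately \cite{jans97}, so
\begin{equation}
\TT(1-C)\ge\E\,{\rm Var}[S|X,y]=\sum_nn!\;\E\big(f_n,[1-P^{\otimes n}]f_n\big).
\label{genie}
\end{equation}

Given $X$, the variables $r_0$ and $\vv m_0-\vv vr_0$ are independent, and the covariance of the latter is at least the identity. Thus $(f,Pf)\le(f,k_0)^2+|\int\vv\kappa f\,\dd s|^2$. Under the hypothesis of (i), Eq.~\eqref{resolution} implies $\|P^{1/2}\Pi\|^2\lesssim\Lambda^{-17}$. For large $\Lambda$ it follows that $P\le1-\Pi+\Lambda^{-8}$. Replacing one tensor factor at a time gives $P^{\otimes n}\le(1-\Pi)^{\otimes n}+n\Lambda^{-8}$. Therefore
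\begin{equation}
\TT(1-C)\ge\mathcal V(\Lambda)-\Lambda^{-8}\,\E\|\DD S\|^2 .
\end{equation}
Since $p\le7$, statement (i) follows from \eqref{Vasym}.

\subsection{A memory with random time scales}
\label{sec:random}

For (ii) we may assume $\alpha\ge1/\Lambda$. Otherwise we lower $\phi$ to $\pi/2-1/\Lambda$, which changes $e^{2\alpha\Lambda}$ by at most $e^2$. Thus $1/\cos\phi\lesssim\Lambda$.

Draw rates $\nu_1,\dots,\nu_N$ independently from the probability density $\rho(\nu)=\min(\nu,\nu^{-3})$ on $\nu>0$, and let $\lambda_j=\nu_je^{i\phi}$. The memory consists of the real and imaginary parts of $N$ variables with
\begin{equation}
\dd m_j=\big[(\omega-\lambda_j)r-\lambda_jm_j\big]\dd t+\sqrt{2\nu_j\cos\phi}\,\big(\dd B_j+i\,\dd B_j'\big).
\label{random}
\end{equation}
It has asymmetry $\phi$, and at time $0$ it stores $m_j+r=\int e^{-\lambda_js}\dd Z_s+\zeta_j$. Since $\dot\mu_j=\omega r-\lambda_j(\mu_j+r)$, Eqs.~\eqref{gap} and \eqref{sigma} give
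\begin{equation}
\sm\lesssim\Lambda^2\sum_j(\nu_j+1/\nu_j).
\label{cost}
\end{equation}
The mean of each term in this sum is finite.

We now reconstruct a smoothed record from this memory. Let $\Lambda_1=\Lambda+\ln\Lambda$ and
\begin{equation}
M_+(\xi)=\frac{1-\Lambda^{-8}}{\sqrt{2\pi}}\int_0^{\Lambda_1}e^{-(\xi-\xi')^2/2}\dd\xi',\qquad M(\xi)=M_+(\xi)+M_+(-\xi).
\end{equation}
Let $M$ also denote the operator that multiplies the Mellin transform by $M(\xi)$. For large $\Lambda$,
\begin{equation}
0\le M\le1-\Lambda^{-8},\qquad1-M\le\Pi+2\Lambda^{-8},\qquad
|M(t,s)|\lesssim\frac{\Lambda}{\sqrt{ts}}\,e^{-\ln^2(s/t)/2},
\label{Mprop}
\end{equation}
where $M(t,s)$ is the kernel of the operator. With $z=1/2+i\xi$, this kernel is $\pi^{-1}{\rm Re}\int M_+(\xi)t^{z-1}s^{-z}\dd\xi$. Euler's integral for $\Gamma(z)$ turns it into
\begin{equation}
M(t,s)={\rm Re}\int_0^\infty w(\nu t)\,e^{-\nu e^{i\phi}s}\dd\nu,\qquad
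w(\nu)\equiv\frac1\pi\int M_+(\xi)\frac{e^{i\phi z}}{\Gamma(z)}\,\nu^{z-1}\dd\xi .
\label{inversion}
\end{equation}
The last integrand is entire, and $|M_+(\xi+ib)|\le e^{b^2/2}M_+(\xi)$ for real $\xi$ and $b$. For $|{\rm Re}\,z|\le2$ and ${\rm Im}\,z=\xi$, Stirling's formula gives $|e^{i\phi z}/\Gamma(z)|\lesssim(1+|\xi|)^3e^{\pi|\xi|/2-\phi\xi}$. Shifting the contour to ${\rm Re}\,z=\pm2$, we obtain
\begin{equation}
|w(\nu)|\lesssim\Lambda^4e^{\alpha\Lambda_1}\rho(\nu).
\label{wbound}
\end{equation}

For $t\in J$ we define the readout
\begin{equation}
Y(t)\equiv\frac1N\,{\rm Re}\sum_j\frac{w(\nu_jt)}{\rho(\nu_j)}\,(m_j+r).
\end{equation}
Given $Z$, it is an average of independent, identically distributed terms. By \eqref{inversion}, their mean is $(M\dot Z)(t)=\int M(t,s)\dd Z_s$. Since $\rho(\nu t)\le\max(t,t^{-3})\rho(\nu)$, Eqs.~\eqref{gap} and \eqref{wbound} bound their second moment by $\Lambda^{O(1)}e^{2\alpha\Lambda}$. A number $N\le\Lambda^{O(1)}e^{2\alpha\Lambda}$ of components thus brings the mean squared error, integrated over $J$, below $\Lambda^{-21}$. By Markov's inequality and \eqref{cost}, the rates satisfy
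\begin{equation}
\E\int_J|Y-M\dot Z|^2\dd t\le\Lambda^{-20},\qquad\sm\le\Lambda^{O(1)}e^{2\alpha\Lambda}
\label{readout}
\end{equation}
with a probability tending to one. We fix such rates.

\subsection{Sensory capacity of this memory}

We fill in the unresolved frequencies with an independent white noise $\dot W'$, whose average is denoted by $\E'$. In \eqref{deficit} we use the estimate
\begin{equation}
\hat S\equiv\E'\,\bar S\big(x_0,\;Y+(1-M^2)^{1/2}\dot W'\big).
\end{equation}
The filled-in frequencies contain no signal, and we must show that this defect is negligible.

Let $H_1$ be $H$ restricted to ages below $\Lambda^{1/4}$, and let $\Delta\equiv(1-M)H_1$. The process $\dot{\tilde W}\equiv M\dot W+(1-M^2)^{1/2}\dot W'$ is a white noise independent of $X$. For a functional $F$ of $(x_0,\dot Z)$ and $0\le b\le1$, we write
\begin{equation}
F^{(b)}\equiv F\big(x_0,\;H-b\Delta+\dot{\tilde W}\big).
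\end{equation}

\textit{Readout error} -- On $J$, the arguments of $\bar S$ in $\hat S$ and in $\bar S^{(1)}$ differ by $Y-M\dot Z+M(H-H_1)$. By \eqref{Mprop}, the last term is smaller in mean square than any power of $\Lambda$, since it involves only $s/t\ge\Lambda^{1/8}$. The added noise has covariance at least $\Lambda^{-8}$. Shifting it by a function $f$ therefore changes the average of $\bar S$ by at most $\Lambda^4\|f\|\sup|\bar S|$. With \eqref{trunc} and \eqref{readout},
\begin{equation}
\|\hat S-\E'\bar S^{(1)}\|_2\lesssim\Lambda^{-5}.
\label{step1}
\end{equation}

\textit{Missing signal} -- A dilation multiplies the Mellin transform by a phase. Hence
\begin{equation}
\|\Pi H_1\|^2\lesssim\Lambda\int_0^{1/\Lambda}\big\|H_1-e^{v/2}H_1(e^v\,\cdot)\big\|^2\dd v .
\end{equation}
We have $\|H(s)-H(s')\|_{2q}^2\lesssim|s-s'|$, so the integrand has $L^q$ norm $\lesssim v\Lambda^{1/2}$, including the contribution of the cutoff. By \eqref{Mprop}, the $L^q$ norm of $\|(1-M)^{1/2}H_1\|^2$ is then $\lesssim\Lambda^{-1/2}$ for every $q$. The event
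\begin{equation}
\mathcal G\equiv\big\{\|(1-M)^{1/2}H_1\|\le\Lambda^{-1/8}\big\}
\end{equation}
depends only on $X$, and it fails with a probability smaller than any power of $\Lambda$.

On $\mathcal G$ we have $\|\Delta\|\le1$. The Cameron-Martin formula at fixed $X$ and H\"older's inequality give
\begin{equation}
\|1_{\mathcal G}F^{(b)}\|_2\lesssim\|F\|_q\qquad\text{for every }q>2.
\label{CM}
\end{equation}
With $F=\bar S-S$, this bounds $\|1_{\mathcal G}(\bar S^{(1)}-S^{(1)})\|_2$ by a constant times $\Lambda^{-4}$. Next, $S^{(1)}-S^{(0)}=-\int_0^1((\DD S)^{(b)},\Delta)\,\dd b$. On $\mathcal G$, this gives
\begin{equation}
|S^{(1)}-S^{(0)}|\le\Lambda^{-1/8}\int_0^1F^{(b)}\dd b,\qquad F=\|(1-M)^{1/2}\DD S\| .
\end{equation}
The proposition and \eqref{Mprop} give $\|F\|_2\lesssim\Lambda^{-p/2}$ and $\|F\|_4\lesssim1$. By interpolation, $\|F\|_q\lesssim\Lambda^{-p/2+1/16}$ for some $q>2$. We apply \eqref{CM} again, and use the moment bounds outside $\mathcal G$, to find
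\begin{equation}
\|\bar S^{(1)}-S^{(0)}\|_2\lesssim\Lambda^{-p/2-1/16}.
\label{step2}
\end{equation}

\textit{Missing noise} -- Mehler's formula \cite{jans97} states that $\E'S^{(0)}=\sum_nI_n(M^{\otimes n}f_n)$. The factor $[1-\prod_jM(\xi_j)]^2$ is at most $1$, and it is at most $2n\Lambda^{-8}$ if all $|\xi_j|\le\Lambda$. Thus
\begin{equation}
\|S-\E'S^{(0)}\|_2^2\le\mathcal V(\Lambda)+2\Lambda^{-8}\,\E\|\DD S\|^2 .
\label{step3}
\end{equation}

Eqs.~\eqref{step1}, \eqref{step2} and \eqref{step3} give $\E(S-\hat S)^2\le(\TT K+o(1))\Lambda^{-p}$. This proves (ii), and with it the theorem.

\section{Conclusion}
\label{sec:conclusion}

We have determined the least dissipation with which a linear memory can bring the sensor \eqref{model} close to maximal sensory capacity. Under conditions \eqref{assume} and at bounded asymmetry, there are exactly three cases. The deficit $1-C$ decays as $(\ln\sm)^{-3}$ for a nonlinear response, as $(\ln\sm)^{-7}$ for a linear response to a non-Gaussian signal, and at least as fast as $1/\sm$ in the Gaussian model. An arbitrarily weak saturation of the receptor thus changes the asymptotic cost from polynomial to exponential.

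The two thermodynamic resources play different roles. The resolution of the best memory is $\Lambda\simeq\ln\sm/(\pi-2\phi)$, which becomes $\mathcal F\ln\sm/4\pi$ for strongly driven proteins. In this regime, doubling the affinity is worth as much as squaring the entropy production.

The theorem is asymptotic. It does not say at which $\epsilon$ the exponential regime sets in, and we have not optimized the power $a_0$. It does not cover nonlinear memories or feedback onto the receptor. Nor does it cover discrete receptors, whose time series can carry information that a Langevin description omits \cite{hart16b}. It would be interesting to know whether linear feedback alone can remove the exponential cost.

\appendix

\section{Conditional distribution of the signal path}
\label{app:post}

\subsection{Path integral and score}

Let $\avg{\cdot}_\tau$ be the average given $X_0=x$ and the record on $[0,\tau]$, where $\tau>1$. A semicolon denotes a covariance or a higher cumulant. By Girsanov's theorem, the likelihood of this record is $e^{U(x)/2}\E^0_xe^{\Phi}$, and $\avg F_\tau=\E_x^0[Fe^\Phi]/\E_x^0e^\Phi$, where
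\begin{equation}
\Phi=\int_0^\tau h(X_s)\dd Z_s-\int_0^\tau V(X_s)\dd s-\frac{U(X_\tau)}2,\qquad V\equiv\frac{U'^2}4-\frac{U''}2+\frac{h^2}2 .
\label{FK}
\end{equation}
Under $\E_x^0$, the path $X$ is a Brownian motion with generator $\partial_x^2$ started at $x$.

Following Clark \cite{clar78}, we define integrals against $\dd Z$ for every continuous $Z$ through integration by parts, $\int g(s,X_s)\dd Z_s=[gZ]-\int Z_s\,\dd g(s,X_s)$. The functions $h'$ and $h''$ are bounded, and $V$ and $U$ are bounded below. Hence $e^\Phi$ has all moments under $\E_x^0$, locally uniformly in $x$ and in the supremum norm of $Z$. All averages used below are therefore smooth functions of $(x,Z)$.

Let $\dd\Xi_t\equiv h'(X_t)\dd Z_t-V'(X_t)\dd t$ and $\ell\equiv\min(s,1)$. We define
\begin{equation}
\begin{aligned}
R_s^+&\equiv\int_s^{s+1}(s+1-t)\,\dd\Xi_t+\frac{X_{s+1}-X_s}2,\\
R_s^-&\equiv\int_{s-\ell}^s\frac{t-s+\ell}{\ell}\,\dd\Xi_t-\frac{X_s-X_{s-\ell}}{2\ell}.
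\end{aligned}
\end{equation}
Let $\nabla F$ be the derivative of $F$ under a shift of the path in the direction $\chi(t)=\max(1-t,0)$. This shift moves the starting point and leaves ages above $1$ unchanged. The Cameron-Martin formula gives
\begin{equation}
\partial_x\avg F_\tau=\avg{\nabla F}_\tau+\avg{F;R_0^+}_\tau .
\label{dx}
\end{equation}
Applied to the joint law of $(X,Z)$, the same shift gives $\partial_x\E[f(Z)|x]=\E[f(Z)\{U'(x)/2+R_0^+\}|x]$ for bounded $f$. The scores of the finite and of the full record are therefore
\begin{equation}
S_\tau=U'(x_0)/2+\avg{R_0^+}_\tau,\qquad S=U'(x_0)/2+\avg{R_0^+}.
\label{score}
\end{equation}
Since $y$ is a function of $Z$ and of independent noise, its score is $\E[S|x_0,y]$.

Under the true law, $\avg F_\tau$ is a conditional expectation. Thus $\|\avg F_\tau\|_q\le\|F\|_q$, and $\avg F_\tau\to\avg F$ in $L^q$ by martingale convergence. From \eqref{record} and \eqref{assume},
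\begin{equation}
\|R^+_s\|_q+\|\nabla R_s^\pm\|_q\lesssim1,\qquad\|R_s^-\|_q\lesssim\ell^{-1/2}.
\label{moments}
\end{equation}
In particular, $S$ has all moments.

\subsection{Decay of correlations}

Let $F$ depend on the path only at ages up to $a$, and $F'$ only at ages in $[b,\tau]$, where $a<b$. Both may depend on $x_0$ and on the record on $[0,\tau]$. We claim that, uniformly in $\tau$,
\begin{equation}
\|\avg{F;F'}_\tau\|_q\lesssim e^{-c(b-a)}\|F\|_{3q}\|F'\|_{3q}.
\label{mixing}
\end{equation}

Draw two paths $X$ and $\tilde X$ independently from $\avg\cdot_\tau$. The covariance is half the average of $(F-\tilde F)(F'-\tilde F')$. The measure defined by \eqref{FK} is strong Markov. Exchanging the paths after their first meeting in $[a,b]$ therefore preserves their law, and it reverses the sign of this product. Only pairs that do not meet contribute. By H\"older's inequality, it suffices to show that the probability of not meeting, averaged over $(x_0,Z)$, is $\lesssim e^{-c(b-a)}$.

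Take $n=\lfloor b-a\rfloor$ consecutive unit blocks in $[a,b]$. Call a block good if the oscillation of $Z$ on it, and the moduli of both paths at its ends, are at most $L$. After averaging over $(x_0,Z)$, each of the pairs $(X,Z)$ and $(\tilde X,Z)$ has the true law. On a block starting at $s$, Eq.~\eqref{assume} and Gronwall's inequality give
\begin{equation}
|X_{s+t}|-e^{-ct}|X_s|\lesssim1+{\rm osc}\,B\quad(0\le t\le1),\qquad{\rm osc}\,Z\lesssim1+\sup|X|+{\rm osc}\,W,
\end{equation}
where $B$ is the Brownian motion driving $X$. The Brownian oscillations on different blocks are independent and have Gaussian tails, and $X_a$ has Gaussian tails. By Chernoff's bound, the sum of $\sup|X|+\sup|\tilde X|+{\rm osc}\,Z$ over the blocks is at most $Ln/2$ for a suitable constant $L$, except with probability $\lesssim e^{-n}$. At least half of the blocks are then good.

Now condition on $Z$ and on the values of both paths at the ends of all blocks. The pieces become independent Brownian bridges, each weighted by $e^{\Phi'}$, where $\Phi'=\int h\,\dd Z-\int V\dd s$ is taken over its block. On a good block, the bridge averages of $e^{\Phi'}$ and of $|\Phi'|$ are bounded by a constant $c_3$. This follows from the integration by parts above, because the time integral of the modulus of the bridge drift has Gaussian tails. By Jensen's inequality, an event of bridge probability $\varpi$ has weighted probability at least $\varpi e^{-c_3/\varpi}/c_3$.

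We apply this to the event that $X$ is positive at one third of the block and negative at two thirds, and to the opposite event for $\tilde X$. Together they force a meeting. Each good block thus produces a meeting with a probability bounded below, independently of the others. This proves \eqref{mixing}.

\subsection{Restriction to a finite range of ages}

Let $F'$ be the conditional mean of $R_0^+$ given $x_0$, $X_\tau$ and the record on $[0,\tau]$. By the Markov property, it is unchanged if the older record is added. Hence $S-S_\tau=\avg{F'-\avg{F'}_\tau}$, and \eqref{mixing} gives
\begin{equation}
\|S-S_\tau\|_2^2\le\E\avg{F';F'}_\tau=\E\avg{R_0^+;F'}_\tau\lesssim e^{-c\tau}.
\end{equation}

Now write $J=[s_0,\tau]$, and let $S_J$ be the conditional mean of $S$ given $x_0$ and the increments of $Z$ on $J$. Removing the ages below $s_0$ from the $\dd Z$ integral in $R_0^+$ changes it by $\lesssim s_0^{1/2}$ in $L^2$. What remains is a function of $X$ and of the increments on $J$.

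Consider the two conditional laws of $X$, with and without the record on $[0,s_0]$. Their mean relative entropy is at most $s_0\E h^2/2$, and relative entropy bounds the squared Hellinger distance. The averages of a function under two laws differ by at most their Hellinger distance times the sum of its two root mean squares. Since the Hellinger distance is bounded, the Cauchy-Schwarz inequality gives $\|S_\tau-S_J\|_2\lesssim s_0^{1/4}$.

For $s_0=\Lambda^{-48}$ and $\tau=\Lambda^{1/8}$ we obtain $\|S-S_J\|_2\lesssim\Lambda^{-12}$. Interpolation with the bounded $L^8$ norm gives $\|S-S_J\|_4\lesssim\Lambda^{-4}$. Let $\bar S$ be $S_J$ clipped to $[-\Lambda,\Lambda]$. Clipping adds an error of at most $\Lambda^{-4}\|S\|_{20}^5$, which proves \eqref{trunc}.

\section{Response of the score at high frequencies}
\label{app:resp}

\subsection{Equation of motion}

Let $g$ be a smooth function all of whose derivatives grow at most polynomially. We first keep $\tau$ finite and drop it from the notation. By \eqref{dx},
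\begin{equation}
Q_g(s)\equiv\partial_x\avg{g(X_s)}=\chi(s)\avg{g'(X_s)}+\avg{g(X_s);R_0^+}.
\label{Q}
\end{equation}
Differentiating \eqref{score} and \eqref{Q} with respect to the record gives, for $s,t\le\tau$,
\begin{equation}
\begin{aligned}
\DD_sS&=Q_h(s),\\
\DD_tQ_g(s)&=\chi(s)\avg{g'(X_s);h(X_t)}+\chi(t)\avg{g(X_s);h'(X_t)}+\avg{g(X_s);h(X_t);R_0^+}.
\end{aligned}
\end{equation}
These expressions are continuous in $s$ and $t$ in every $L^q$. The third cumulant can be written in terms of covariances across the largest gap between its arguments. Therefore \eqref{mixing} yields
\begin{equation}
\|Q_g(s)\|_q\lesssim e^{-cs},\qquad\|\DD_tQ_g(s)\|_q\lesssim e^{-c\max(s,t)} .
\label{Qbounds}
\end{equation}
In particular, $\|\DD S\|$ has all moments. The functionals $S$ and $Q_g(s)$ are smooth, and they are square integrable together with their derivatives. They thus belong to the domain of $\DD$ for almost every $X$ \cite{boga98}.

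Suppose for the moment that $Z$ is smooth. The conditional density of $X_s$ is proportional to $\Psi_-\Psi_+$, where
\begin{equation}
\pm\partial_s\Psi_\mp=\Psi_\mp''-(V-h\dot Z_s)\Psi_\mp,\qquad\Psi_-|_{s=0}=\delta_x,\qquad\Psi_+|_{s=\tau}=e^{-U/2}.
\end{equation}
By the Feynman-Kac formula, both are Schwartz functions for $0<s<\tau$. The integral $\int\Psi_-\Psi_+$ does not depend on $s$. The current $j\equiv\Psi_-\Psi_+'-\Psi_-'\Psi_+$ satisfies
\begin{equation}
\partial_s(\Psi_-\Psi_+)=-j',\qquad
\partial_sj=4(\Psi_-'\Psi_+')'-(\Psi_-\Psi_+)'''+2(V'-h'\dot Z_s)\Psi_-\Psi_+ .
\end{equation}
For $0<s<\tau-1$, a piecewise linear shift of the path, as in \eqref{dx}, shows that $\Psi'_\pm/\Psi_\pm$ is the conditional mean of $R_s^\pm$ given $X_s$. Given $X_s$, the variables $R_s^+$ and $R_s^-$ are independent. Integration by parts then yields
\begin{equation}
\begin{aligned}
\frac{\dd}{\dd s}\avg g&=\avg{g'\,(R_s^+-R_s^-)},\\
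\frac{\dd^2}{\dd s^2}\avg g&=-2\avg{g'h'}\dot Z_s+\avg{g''''+2g'V'-4g''R_s^-R_s^+},
\end{aligned}
\label{ehrenfest}
\end{equation}
with all functions evaluated at $X_s$.

We apply $\partial_x$ and integrate against a smooth function $\psi$ with compact support in $(0,\tau-1)$. By the first line of \eqref{ehrenfest}, $Q_{g'h'}$ is continuously differentiable, so $\int\psi Q_{g'h'}\dd Z=-\int(\psi Q_{g'h'})'Z\,\dd s$. In this form all terms are continuous in $Z$. The identities therefore extend to every continuous record.

Let $\DD^*$ be the adjoint of $\DD$, the Skorohod integral. It satisfies $F\,(W_{s'}-W_s)=\DD^*(F1_{[s,s']})+\int_s^{s'}\DD_tF\,\dd t$ \cite{nual06}. Passing to the limit in Riemann sums, which the continuity noted above permits, we obtain
\begin{equation}
\int\psi Q\,\dd Z=\DD^*(\psi Q)+\int\psi(s)\big[Q(s)H(s)+\DD_sQ(s)\big]\dd s
\end{equation}
for $Q=Q_{g'h'}$. Consequently
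\begin{equation}
\int\psi''Q_g\,\dd s=-2\,\DD^*(\psi Q_{g'h'})+\int\psi E_g\,\dd s ,
\label{weak}
\end{equation}
where $E_g$ collects the remaining terms. Eqs.~\eqref{dx}, \eqref{moments}, \eqref{mixing} and \eqref{Qbounds} give
\begin{equation}
\|Q_g'(s)\|_2+\|E_g(s)\|_2\lesssim(1+s^{-1/2})\,e^{-cs}.
\label{Ebounds}
\end{equation}
All bounds are uniform in $\tau$, and all conditional averages converge as $\tau\to\infty$. Since $\DD$ and $\DD^*$ are closed, Eqs.~\eqref{Q}--\eqref{Qbounds}, \eqref{weak} and \eqref{Ebounds} also hold for the full record. The derivative in \eqref{K} is this limit $Q_G$.

If $h$ is not linear, we use \eqref{weak} with $g=h$. If $h$ is linear, then $\avg{h'^2}$ does not depend on $x$, and \eqref{ehrenfest} gives $Q_h''=Q_g$ with $g=2h'V'$. For this $g$, the product $g'h'$ equals $G$ up to a constant. In both cases, with $k\equiv(p+1)/2$,
\begin{equation}
\int\psi^{(k)}\,\DD_sS\,\dd s=-2\,\DD^*(\psi Q_G)+\int\psi E_g\,\dd s .
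\label{structure}
\end{equation}
The derivatives of $s\mapsto\DD_sS$ of order less than $k$ obey the bound in \eqref{Ebounds}.

\subsection{Asymptotics of the unresolved variance}

We change variables to $u=\ln s$ by the unitary map $f(s)\mapsto e^{u/2}f(e^u)$. The Mellin transform becomes the Fourier transform, and $\partial_u$ corresponds to $s\partial_s+1/2$. The operator $(s\partial_s+1/2)^k$ is $s^k\partial_s^k$ plus multiples of $s^j\partial_s^j$ with $j<k$. Thus \eqref{structure} becomes
\begin{equation}
\int\psi^{(k)}\,\DD_uS\,\dd u=\DD^*(\psi\beta)+\int\psi\gamma\,\dd u,\qquad\beta(u)\equiv-2s^kQ_G(s).
\label{logstructure}
\end{equation}
By \eqref{Qbounds} and \eqref{Ebounds}, $\E\int(\beta^2+\|\DD\beta\|^2+\gamma^2)\,\dd u<\infty$. By \eqref{K},
\begin{equation}
\E\int\beta^2\dd u=2\pi p\,\TT K .
\label{betanorm}
\end{equation}

We expand $\beta(u)=\sum_nI_n(\beta_n(u;\cdot))$, and $\gamma$ likewise. Comparing terms of order $n-1$ in \eqref{logstructure} and taking the Fourier transform gives
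\begin{equation}
n\,(i\xi_1)^k\hat f_n=\frac1{(n-1)\sqrt{2\pi}}\sum_{j=2}^n\hat\beta_{n-2}\big(\xi_1+\xi_j;(\xi_l)_{l\ne1,j}\big)+\hat\gamma_{n-1},
\label{kernel}
\end{equation}
where the sum is absent for $n=1$. By symmetry, the $n$th term of \eqref{Vdef} equals
\begin{equation}
(n-1)!\;\E\int_{\mathcal R}|n\hat f_n|^2,\qquad\mathcal R\equiv\big\{|\xi_1|>\Lambda,\ |\xi_1|\ge|\xi_j|\text{ for all }j\big\}.
\label{nth}
\end{equation}
The same expression with $\mathcal R$ enlarged to $\{|\xi_1|>\Lambda\}$ is the $n$th term of $\E\|\Pi\DD S\|^2$.

On either domain, the terms $\hat\gamma_{n-1}$ on their own contribute at most $\Lambda^{-p-1}\E\int\gamma^2\dd u$ in total. By the triangle inequality they do not affect the leading order. Let $b_n\equiv n!\,\E\|\beta_n\|^2$. By the Cauchy-Schwarz inequality, the sum over $j$ in \eqref{kernel} contributes at most
\begin{equation}
\frac{(n-1)\,b_{n-2}}{\pi p}\,\Lambda^{-p}.
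\label{dominated}
\end{equation}
This bound is summable, because $\sum_n(n+1)b_n=\E\int(\beta^2+\|\DD\beta\|^2)\dd u$. It proves the second part of \eqref{Vasym}. It also allows us to compute the limit of $\Lambda^p\mathcal V(\Lambda)$ for each $n$ separately, and to assume by approximation that $\hat\beta_{n-2}$ has compact support.

For large $\Lambda$, the $n-1$ terms of the sum then have disjoint supports in $\mathcal R$, since only $\xi_1$ and $\xi_j$ are large in the $j$th one. At fixed $\xi_1+\xi_j\neq0$, the condition $|\xi_1|\ge|\xi_j|$ selects one sign of $\xi_1$. The integral of $\xi_1^{-2k}$ over this half-line is $\Lambda^{-p}/p$. Hence $\Lambda^p$ times \eqref{nth} tends to $b_{n-2}/(2\pi p)$. Summing over $n$ and using \eqref{betanorm} gives the first part of \eqref{Vasym}.

\subsection{Positivity of the constant}

As $s\to0$, the variable $G(X_s)$ tends to $G(x_0)$, which is fixed by the conditioning. By \eqref{Q}, $Q_G(s)\to G'(x_0)$ in $L^2$. The integral in \eqref{K}, which is finite by \eqref{Qbounds}, is therefore positive unless $G$ is constant.

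For $p=3$, a constant $G=h'^2$ would make $h$ linear. For $p=7$, a constant $G$ would make $V_0\equiv U'^2/4-U''/2$ a polynomial of degree at most two, which is the condition found by Bene\v{s} for a finite-dimensional filter \cite{bene81}. By \eqref{assume}, $V_0$ would then be a harmonic potential. The function $e^{-U/2}$ is positive, square integrable and annihilated by $-\partial_x^2+V_0$. It would thus be the Gaussian ground state, and $U$ would be quadratic.

Both possibilities are excluded by \eqref{cases}. Hence $\mathcal V(\Lambda)>0$ for large $\Lambda$, and $\TT=\E S^2\ge\mathcal V(\Lambda)$ is positive. We conclude that $0<K<\infty$, which completes the proof of the proposition.

\end{document}
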